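\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{example*}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newcommand{\bi}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}

\title{Subgraph Regression over General Function Classes:\\
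One-Agent Sections Set the Rate up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With outcomes observed on all groups of $p$ among $N$ agents, kernel
regression converges as if only one agent had covariates. This paper
shows that the phenomenon is general. A section of the regression
function is obtained by fixing the covariates of all agents but one.
Assuming only bounded conditional second moments, I prove that some
estimator has integrated squared risk within a factor $Cp^9\ln^6N$ of the
classical trade-off between approximation and complexity for the
sections. The sections may be arbitrarily rich; no Donsker condition is
needed. Two lower bounds match this result up to logarithms for fixed $p$.
(i) With role-specific covariates of unrestricted distribution, the
minimax risk over any bounded, pointwise separable class is that of i.i.d.\
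regression on its hardest section, up to an additive parametric term.
(ii) For the conditional probability of any subgraph whose sections lie in
a convex class containing the constants, with entropy of order
$\epsilon^{-\nu}$, the minimax risk is $N^{-2/(2+\nu)}$ for every $\nu>0$.
The proof rests on an entropy-halving argument that lets new agents stand
in for replicated observations. The estimator is not claimed to be
computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

Triangles in a friendship network, alliances among countries, and the
output of teams are all outcomes of groups. Economic theory seldom says
how smoothly such an outcome responds to the characteristics of the
members. More often it says something about one member at a time: given
who the others are, the response is increasing, or convex, or driven by a
few characteristics. This paper asks how accurately the response can be
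estimated from a single network under restrictions of this kind.

I work in the subgraph regression model of \citet{ding}. There are $N$
agents with covariates $X_i$, and there is an outcome $Y_\bi$ for each
ordered $p$-tuple $\bi=(i_1,\dots,i_p)$ of distinct agents. Overlapping
tuples can be strongly dependent. The target is
\[
m(w)=E[Y_\bi\mid (X_{i_1},\dots,X_{i_p})=w].
\]
For H\"older functions, \citet{gnp} (for $p=2$) and \citet{ding} (for any
$p$) find that the Nadaraya-Watson estimator converges at a rate governed
by $d_X$, the number of covariates of one agent, although $m$ has $pd_X$
arguments. Both papers explain this through the H\'ajek projection of a
linear smoother. That explanation leaves open whether the gain comes from
kernels and smoothness or from the structure of the data.

I show that it comes from the data. Call $x\mapsto m(w_1,\dots,x,\dots,w_p)$
a \emph{section} of $m$. The paper makes three contributions, all for
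integrated squared loss and outcomes with bounded conditional second
moments. First, I prove an oracle inequality. Given any countable
dictionary of bounded functions of \emph{one} agent's covariates, some
estimator does as well, up to a factor $Cp^9\ln^6N$ and a parametric term,
as the best trade-off between approximating each section from the
dictionary and paying for the length of the approximant. In particular, if
all sections lie in a known class with metric entropy $\cH(\epsilon)$, the
risk is at most
\begin{equation}\label{eq:lecam}
Cp^9\ln^6N\;\inf_{\epsilon>0}\Bigl\{\epsilon^2+\frac{1+\cH(\epsilon)}{N}\Bigr\}.
\end{equation}
The infimum is the classical rate for $N$ independent observations on a
single agent. Second, I characterize the minimax risk of every bounded,
pointwise separable class when each role in the group has its own
covariates and their distribution is unrestricted. Up to factors polynomial
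in $p$ and $\ln N$ and a parametric term, it equals the minimax risk of
i.i.d.\ regression on the hardest section. Third, I show that
\eqref{eq:lecam} is sharp up to logarithms for conditional subgraph
probabilities. This holds for every pattern, fixed $p$, and every convex
class of sections that contains the constants and has polynomial entropy.

Two lessons follow. The first is that the complexity of $m$ as a function
of all its arguments need not be paid for, whatever the type of
restriction. For example, with one uniform covariate per agent, a monotone
subgraph probability can be estimated with risk $N^{-2/3}$ up to
logarithms for every fixed $p$. With $N$ independent groups, monotone
regression in $p$ variables has risk $N^{-1/p}$ up to logarithms
\citep{han}. The second is that the cost of larger groups is only
polynomial, so $p$ may grow like a small power of $N$.

The main difficulty arises when the sections are rich, with
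$\cH(\epsilon)$ growing faster than $\epsilon^{-2}$. This is typical when
agents have many covariates. Least squares can then be suboptimal even for
$p=1$ \citep{bm,kur}, and the classical remedy is to replace the class by
a finite net. That remedy does not carry over. Already for $p=2$, the
shocks of the first agent are controlled if the columns of the fitted
matrix come from a small set, and those of the second agent if the rows
do. Rounding the rows to a net destroys the structure of the columns, and
conversely. A net for the whole class is too large, since there are only
$N$ independent agents.

My proof takes a different route. If the outcomes on a block of agents
could be replicated independently, averaging would remove the noise, and
the noiseless block could be extended one direction at a time. Replicates
are not observed, but in a Bayesian version of the problem they can be
simulated. I give the statistician a hint that nearly reveals $m$. I then
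show that, after more agents are observed, the hint can be replaced by
simulated replicates that are almost as useful and carry half as much
information. After $O(p\ln N)$ rounds the hint carries almost none and can
be dropped.

The paper is related to three bodies of work. The first links minimax rates
to metric entropy for independent data \citep{lecam,birge,yb}; the form of
my oracle inequality is the index of resolvability of \citet{bc}. The second
concerns dyadic and exchangeable data. Besides the kernel results above, it
includes empirical process theory under entropy conditions on the whole
class \citep{ddg} and debiased machine learning, which takes first-stage
rates as an input \citep{ckms,cc}. The third, which is closest in spirit,
is high-arity learning theory. \citet{cm} characterize learnability with
finitely many labels, in their partite and agnostic settings, by the
finiteness of a dimension computed from sections; see also \citet{lm} and
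\citet{ct20,ct25}. The idea of measuring complexity through sections is
due to this literature. I know of no earlier result that gives the rates
\eqref{eq:lecam} for real-valued outcomes and general entropy. Within the
proof, the choice of a time at which information accrues slowly follows
\citet{yb} and the entropy decrement argument of \citet{tao}. I also use
Maurey's sampling argument \citep{pisier} and the median of means
\citep{ny}.

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:oracle}
states the oracle inequalities, and Section~\ref{sec:minimax} derives the
minimax rates. Section~\ref{sec:conclusion} lists what remains open. The
Appendix contains the proofs.

\section{Sections and dictionaries for subgraph regression}
\label{sec:framework}

Let $N\ge p\ge2$ and $[N]:=\{1,\dots,N\}$. Agent $i$ has primitives
$\Xi_i=(X_i,U_i)$. The covariates $X_i$ are i.i.d.\ with law $\mu$ on a
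measurable space $\cX$. The $U_i$, and the shocks $V_e$ attached to sets $e$
of two or more agents, are unobserved, i.i.d.\ uniform on $[0,1]$, and
independent of the covariates. As in \citet{ding},
\begin{equation}\label{eq:model}
Y_\bi=H\bigl(\Xi_{i_1},\dots,\Xi_{i_p},
(V_{\{i_a:a\in B\}})_{B\subseteq[p],\,|B|\ge2}\bigr)
\end{equation}
for an unknown measurable $H$. Write $X_\bi:=(X_{i_1},\dots,X_{i_p})$. The
risk of an estimator $\hat m$ is $E\|\hat m-m\|_{\mu^p}^2$, where
$\|\cdot\|_\lambda$ is the norm of $L^2(\lambda)$.

\begin{assumption}[Moments]\label{as:mom}
$E[Y_\bi^2\mid X_\bi]\le1$ almost surely.
\end{assumption}

The constant one is a choice of units, and it implies $|m|\le1$. The
covariates need not have a density.

\begin{definition}[Sections]
For $a\in[p]$ and $z\in\cX^{p-1}$, the section $m^a_z:\cX\to\mathbb R$ is
obtained from $m$ by setting the arguments other than the $a$th equal to
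$z$. For a class $\cG$ of functions on $\cX$, let $\cG^{[p]}$ be the class of
measurable functions on $\cX^p$ all of whose sections belong to $\cG$.
\end{definition}

\begin{definition}[Dictionary]
A dictionary is a nonempty countable set $\mathcal K$ of measurable
functions $\varphi:\cX\to[-1,1]$ with lengths $\kappa(\varphi)\in[0,\infty)$
such that $\sum_{\varphi}e^{-\kappa(\varphi)}\le1$. The sectional
resolvability of $m$ is
\[
\rho_N(m):=\frac1p\sum_{a=1}^p\int\inf_{\varphi\in\mathcal K}
\Bigl\{\|m^a_z-\varphi\|_\mu^2+\frac{\kappa(\varphi)}N\Bigr\}\,d\mu^{p-1}(z).
\]
\end{definition}

The infimum is inside the integral, so different sections may use
unrelated approximants. Let $\cN(\epsilon,\cG,\mu)$ be the least number of
$L^2(\mu)$ balls of radius $\epsilon$, centered in $\cG$, that cover $\cG$.
If $m\in\cG^{[p]}$, the centers of such a cover, each with length
$\ln\cN(\epsilon,\cG,\mu)$, give
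\begin{equation}\label{eq:net}
\rho_N(m)\le\epsilon^2+N^{-1}\ln\cN(\epsilon,\cG,\mu).
\end{equation}

\begin{example}[Conditional subgraph probability]\label{ex:sub}
In the conditionally independent dyad model, $i$ and $j$ are linked when
$V_{\{i,j\}}\le g(X_i,X_j,U_i,U_j)$, where the graphon $g$ is symmetric in the
two agents and takes values in $[0,1]$. Fix a graph $S$ on $p$ vertices, and
let $Y_\bi$ indicate that the agents in $\bi$ induce a graph isomorphic to
$S$. Assumption~\ref{as:mom} holds, and $m(w)$ is written $P(S,w)$. If $S$ is
a clique and $g$ is nondecreasing in the covariates, every section of
$P(S,\cdot)$ is nondecreasing, although it may be discontinuous.
\end{example}

\section{Oracle inequalities}\label{sec:oracle}

I first treat fixed covariates, which is where the work lies, and then
return to model \eqref{eq:model}. The symbol $C$ denotes absolute constants
unless stated otherwise.

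\subsection{Fixed covariates}

Take $p$ disjoint groups of $n$ agents each, and index by $\bi\in[n]^p$ the
tuple formed by agent $i_a$ of each group $a$. An array
$Y=(Y_\bi)_{\bi\in[n]^p}$ is \emph{dissociated} if its restrictions to
$\prod_aA_a$ and $\prod_aA'_a$ are independent whenever
$A_a\cap A_a'=\varnothing$ for all $a$. An estimator $\hat M$ of $M:=EY$ is a
\emph{leave-out} estimator if $\hat M_\bi$ depends only on the $Y_{\mathbf j}$
with $j_a\ne i_a$ for all $a$.

A \emph{line in direction $a$} is a set of $n$ indices that differ only in
coordinate $a$. Let $\Gamma:=([-1,1]\cap n^{-1}\mathbb Z)^n$. A \emph{code}
is a map $\kappa:\Gamma\to\{0,1,\dots,\infty\}$, not identically infinite,
with $\sum_\gamma e^{-\kappa(\gamma)}\le1$. Given a code $\kappa_\ell$ for
each line $\ell$, define
\begin{equation}\label{eq:rho}
\rho(M):=\frac1{pn^{p-1}}\sum_\ell\ \min_{\gamma\in\Gamma}
\frac{|M_\ell-\gamma|_2^2+\kappa_\ell(\gamma)}n,
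\end{equation}
where $M_\ell\in\mathbb R^n$ is the restriction of $M$ to $\ell$ and
$|\cdot|_2$ is the Euclidean norm.

\begin{theorem}[Dissociated arrays]\label{thm:array}
Let $n,p\ge2$. For any codes $(\kappa_\ell)$ there is a leave-out estimator
such that, for every dissociated array with $\max_\bi EY_\bi^2\le1$,
\[
\frac1{n^p}\sum_{\bi\in[n]^p}E(\hat M_\bi-M_\bi)^2
\le Cp^8\ln^6n\,\Bigl(\rho(M)+\frac1n\Bigr).
\]
\end{theorem}

The theorem needs neither exchangeability nor the representation
\eqref{eq:model}. Its proof, in Appendices~\ref{app:array}
and~\ref{app:halving}, has four steps.
\begin{enumerate}[label=(\roman*)]
\item \emph{Bayes reduction.} By the minimax theorem, it is enough to bound
the posterior variance under an arbitrary prior. Agents are revealed in
random order, and the statistician starts with a hint that is a rounded
copy of $M$.
\item \emph{Simulated replicates.} The data cannot keep revealing
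information about the hint at a fast pace. At some time, therefore, a new
block of any size is only weakly informative about it. Many replicates of
such blocks, simulated given the hint, then carry at most half of its
information.
\item \emph{Extension.} The replicates determine the posterior mean on
small blocks with high precision and on large blocks with low precision.
The codes extend this to the remaining agents, one direction at a time.
\item \emph{Iteration.} The replicates become the new hint. The posterior
variance grows slowly enough for this to be repeated until the hint is
negligible.
\end{enumerate}
After rounding the outcomes, the estimator solves a convex minimax problem
over a finite-dimensional set. The dimension is very large, and the theorem
is a statement about what is statistically possible.

\subsection{Random covariates}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
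For every dictionary there is an estimator, depending only on the
dictionary, $N$, and $p$, such that for all $\mu$ and $H$ satisfying
Assumption~\ref{as:mom},
\[
E\|\hat m-m\|_{\mu^p}^2\le Cp^9\ln^6N\,\Bigl(\rho_N(m)+\frac1N\Bigr).
\]
\end{theorem}

Appendix~\ref{app:oracle} gives the proof. Together with \eqref{eq:net}, the
theorem yields \eqref{eq:lecam}. It also yields adaptation. Countably many
dictionaries can be merged by adding $2\ln(l+1)$ to the lengths in the $l$th,
and the resulting estimator adapts to the best of them separately for each
section. If $\ln\cN(\epsilon,\cG,\mu)=O(\epsilon^{-\nu})$, the risk over
$\cG^{[p]}$ tends to zero even when $p\le N^c$ grows, provided that
$c<2/(18+9\nu)$.

\begin{example*}[Example~\ref{ex:sub} continued]
Let $\cX=[0,1]^{d_X}$ with $d_X$ large. Suppose each section of $P(S,\cdot)$
depends on at most $k$ covariates and lies in a fixed H\"older ball of order
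$\beta$. Which covariates matter may change arbitrarily with the other
agents, so $P(S,\cdot)$ itself need not be sparse. Uniform nets for the
H\"older ball \citep{kt}, one for each set of $k$ covariates, bound the risk by
\[
Cp^9\ln^6N\,\Bigl(N^{-2\beta/(2\beta+k)}+\frac{k\ln d_X}N\Bigr)
\]
for every $\mu$, where $C$ depends only on $k$, $\beta$, and the radius.
\end{example*}

\section{Minimax rates}\label{sec:minimax}

\subsection{General classes}

Let each agent have one covariate for each role, such as exporter and
importer characteristics. Thus $X_i=(X_i^1,\dots,X_i^p)$ takes values in
$\cX=\prod_a\cX_a$, and
\[
m(X_\bi)=F(X_{i_1}^1,\dots,X_{i_p}^p),\qquad F\in\cF.
\]
Here $\cF$ is any nonempty class of measurable functions with values in
$[-1/2,1/2]$, a normalization that leaves room for noise under
Assumption~\ref{as:mom}. For measurability, I take $\cF$ to be
\emph{pointwise separable}: each member is the pointwise limit of a
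sequence from a fixed countable subclass. Let
\[
R_N(\cF):=\inf_{\hat F}\sup E\|\hat F-F\|^2_{\mu_1\otimes\dots\otimes\mu_p},
\]
where $\mu_a$ is the law of $X_i^a$ and the supremum is over all $\mu$ and
$H$ that satisfy Assumption~\ref{as:mom} with $F\in\cF$.

Let $\cF_z^a:=\{F^a_z:F\in\cF\}$. Let $r_N(\cF^a_z)$ be the minimax squared
$L^2$ risk over this class in ordinary regression with $N$ i.i.d.\
observations, Gaussian errors of variance $1/2$, and an unrestricted
covariate law. Define
\[
r_N^*:=\sup_{a,z}r_N(\cF_z^a),\qquad
\cH(\epsilon):=\sup_{a,z,\lambda}\ln\cN(\epsilon,\cF^a_z,\lambda),\qquad
\varrho_N:=\inf_{\epsilon>0}\Bigl\{\epsilon^2+\frac{1+\cH(\epsilon)}N\Bigr\},
\]
where $\lambda$ ranges over finitely supported probability measures.

\begin{theorem}[The hardest section determines the risk]\label{thm:char}
For every such class $\cF$ and all $N\ge p\ge2$,
\[
r_N^*\le R_N(\cF)\le Cp^9\ln^6N\;\varrho_N,
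\qquad
\varrho_N\le C\ln N\,\Bigl(r_N^*+\frac1N\Bigr).
\]
\end{theorem}

Hence, up to these factors and the term $1/N$, any distribution-free rate
known for i.i.d.\ regression transfers to polyadic data. The upper bound
includes the case in which the same covariates serve in all roles. The lower
bound uses the freedom to give the roles different distributions. The next
result does not.

\subsection{Conditional subgraph probabilities}

\begin{theorem}[Minimax rate for subgraph probabilities]\label{thm:sub}
Fix $p\ge2$, a graph $S$ on $p$ vertices, and $\mu$. Let $\cG$ be a convex
class of measurable functions $\cX\to[0,1]$ that contains the constants $0$
and $1$, with $\ln\cN(\epsilon,\cG,\mu)\asymp\epsilon^{-\nu}$ as
$\epsilon\to0$ for some $\nu>0$. There are constants $c,C>0$, depending on
$S$, $\mu$, and $\cG$, such that for all large $N$,
\[
cN^{-2/(2+\nu)}\le
\inf_{\hat P}\ \sup_{g:\,P(S,\cdot)\in\cG^{[p]}}E\|\hat P-P(S,\cdot)\|_{\mu^p}^2
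\le CN^{-2/(2+\nu)}\ln^6N.
\]
The infimum is over all estimators based on the covariates and the whole
network in Example~\ref{ex:sub}.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:minimax}.

\begin{example*}[Example~\ref{ex:sub} continued]
Let $\mu$ be uniform on $[0,1]^{d_X}$. Known entropy bounds
\citep{kt,gw,gs} give the following minimax risks, up to the factor
$\ln^6N$, for every pattern $S$.
\begin{center}
\begin{tabular}{lll}
\hline
Sections of $P(S,\cdot)$ & $\nu$ & Risk\\
\hline
H\"older of any order $\beta>0$ & $d_X/\beta$ & $N^{-2\beta/(2\beta+d_X)}$\\
Nondecreasing, $d_X=1$ & $1$ & $N^{-2/3}$\\
Coordinatewise nondecreasing, $d_X\ge3$ & $2(d_X-1)$ & $N^{-1/d_X}$\\
Convex & $d_X/2$ & $N^{-4/(4+d_X)}$\\
\hline
\end{tabular}
\end{center}
In the last row, $P(S,\cdot)$ need not be jointly convex. For $d_X\ge5$, least
squares misses the rate in that row even with independent data on one agent
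\citep{kur}.
\end{example*}

\section{Conclusion}\label{sec:conclusion}

In integrated squared loss, and up to factors polynomial in $p$ and
$\ln N$, regression with group outcomes is no harder than regression on the
covariates of one member. The dimension reduction found for kernel
estimators is one instance of this fact. Three questions are left open. I
do not know which powers of $p$ and $\ln N$ are necessary. I have no efficient
algorithm for general dictionaries. Finally, the results do not address the
sup-norm loss or the limit distributions studied by \citet{ding}.

\appendix

\section{Notation}

For an array $x$ and a set of indices $A$, $x_A$ is the restriction of $x$ to
$A$ and $\avg_Ax:=|A|^{-1}\sum_{\bi\in A}x_\bi$. Functions of arrays act
entrywise. Conditional mutual information, in nats, is written
$I(\cdot\,;\cdot\mid\cdot)$. All random variables in
Sections~\ref{sec:hints}--\ref{sec:finish} and Appendix~\ref{app:halving} take
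finitely many values. To \emph{draw} a variable from a conditional law means to
generate it with fresh independent randomness.

\section{Proof of Theorem~\ref{thm:array}}\label{app:array}

\subsection{Reduction to a finite Bayes problem}\label{sec:bayes}

Clip each $Y_\bi$ to $[-n,n]$ and round it to an adjacent integer, at random
and without bias, independently across $\bi$. The new array is dissociated.
Its means lie in $[-1,1]$, its second moments are at most $2$, and its means
differ from $M$ by at most $E|Y_\bi|\one\{|Y_\bi|>n\}\le1/n$. Its value of
$\rho$ is therefore at most $2\rho(M)+2/n^2$. By Jensen's inequality, an
estimator based on the new array may be averaged over the rounding. It thus
suffices to treat the set $\mathcal L$ of dissociated laws on
$\{-n,\dots,n\}^{[n]^p}$ with $|M_\bi|\le1$ and $EY_\bi^2\le2$.

On this finite sample space, the leave-out estimators with values in $[-1,1]$
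form a compact convex subset of a Euclidean space, on which each risk is
continuous and convex. Suppose that for every finitely supported prior on
$\mathcal L$, some such estimator has Bayes risk at most
\begin{equation}\label{eq:goal}
Cp^8\ln^6n\,(\bar\rho+1/n),\qquad \bar\rho:=E\rho(M).
\end{equation}
Apply the minimax theorem \citep{sion} to the risk minus
$Cp^8\ln^6n\,(\rho(M)+1/n)$, which is linear in the prior. It shows that on
each finite subset of $\mathcal L$, one estimator meets the bound of the theorem.
By compactness, one estimator meets it on all of $\mathcal L$.

So fix such a prior. Let $\Theta$ be a law drawn from it, let $Y$ have law
$\Theta$, and let $M=E[Y\mid\Theta]$.

\subsection{Hints}\label{sec:hints}

Let $\sigma=(\sigma_1,\dots,\sigma_p)$ be independent uniform permutations of
$[n]$, independent of $(\Theta,Y)$. Put $\Omega:=(\Theta,Y,\sigma)$ and
\[
B(t,u]:=\prod_{a=1}^p\{\sigma_a(t+1),\dots,\sigma_a(u)\},\qquad
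W:=(\sigma_1(n),\dots,\sigma_p(n)).
\]
The data at time $t$, denoted $\cD_t$, consist of $(\sigma_a(i))_{a\le p,\,i\le t}$
and $Y_{B(0,t]}$.

A \emph{hint at time $t$} is a random variable $Q$ whose conditional law given
$\Omega$ depends only on $(\Theta,\cD_t)$. It is then a hint at every time
$u\ge t$. Its \emph{cost} and, for $u<n$, its \emph{error} are
\[
c_u(Q):=I(Q;\Omega\mid\cD_u),\qquad
v_u(Q):=E\Var(M_W\mid Q,\cD_u,W).
\]
Both are nonincreasing in $u$, and the chain rule gives
\begin{equation}\label{eq:chain}
c_u(Q)-c_{u+k}(Q)=I(Q;\cD_{u+k}\mid\cD_u).
\end{equation}
Two facts follow from the definitions.
\begin{enumerate}[label=(F\arabic*)]
\item Given $\cD_u$, the unrevealed parts of $\sigma_1,\dots,\sigma_p$ are
independent uniform orderings of the unused indices, and are independent of
$(\Theta,Y,Q)$.
\item Given $(\Theta,\sigma)$, the array $Y_{B(u,n]}$ is independent of
$(Q,\cD_u)$. This is where dissociation is used.
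\end{enumerate}

Set
\[
b:=\lceil8\ln n\rceil,\qquad L:=\lceil(p+3)\log_2n\rceil,
\]
and let $h$ be the largest integer with $4^h\le n/(130b^2L)$. If $h<1$, then
$n\le Cp\ln^3n$ and $\hat M=0$ satisfies \eqref{eq:goal}. Assume $h\ge1$ and put
$K:=4^h$ and $s:=65b^2K$. Then
\begin{equation}\label{eq:par}
h\le b,\qquad Ls\le n/2,\qquad K\le n/(4p),\qquad 1/K\le Cp\ln^3n/n.
\end{equation}

\begin{lemma}[Halving]\label{lem:halving}
If $Q$ is a hint at time $t$ and $t+s\le n/2$, there is a hint $Q'$ at time
$t+s$ with
\[
c_{t+s}(Q')\le\tfrac12c_t(Q),\qquad
v_{t+s}(Q')\le\Bigl(1+\frac1L\Bigr)v_t(Q)+Cp^7\ln^5n\,\Bigl(\bar\rho+\frac1n\Bigr).
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:halving}.

\subsection{Proof of the theorem}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Start from the hint at time $0$ obtained by rounding $M$ to multiples of $1/n$.
Its error is at most $1/n^2$ and its cost is at most
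$n^p\ln(2n+1)\le n^{p+2}$. Apply Lemma~\ref{lem:halving} $L$ times. Since
$(1+1/L)^L\le e$ and $L\le Cp\ln n$, this gives a hint $Q$ at time
$t:=Ls\le n/2$ with
\[
c_t(Q)\le1/n,\qquad v_t(Q)\le Cp^8\ln^6n\,(\bar\rho+1/n).
\]
Let $\delta:=E[M_W\mid\cD_t,W]$. Because $|M_W|\le1$, Pinsker's inequality gives
\begin{align*}
E(M_W-\delta)^2
&=v_t(Q)+E\bigl(E[M_W\mid Q,\cD_t,W]-\delta\bigr)^2\\
&\le v_t(Q)+2I(Q;M_W\mid\cD_t,W)\le v_t(Q)+2c_t(Q).
\end{align*}
Regard $\delta$ as a function of $(Y,\sigma)$, equal to zero when $(\cD_t,W)$ takes
a value of probability zero. Define $\hat M_\bi$ by averaging it over all $\sigma$
with $W=\bi$. This is a leave-out estimator, as $t<n$. Since $W$ is uniform on
$[n]^p$, Jensen's inequality bounds its Bayes risk by $E(M_W-\delta)^2$. This proves
\eqref{eq:goal}.
\end{proof}

\section{Proof of Lemma~\ref{lem:halving}}\label{app:halving}

I use the following inequality for sampling without replacement.

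\begin{lemma}\label{lem:sample}
Let $Z$ be a uniformly random $k$-subset of a finite set $A$. Consider a finite
family of functions $\phi:A\to\{0,1\}$, with weights satisfying
$\sum_\phi e^{-\kappa(\phi)}\le1$. There is $\zeta=\zeta(Z)\ge0$ with $E\zeta\le1$
such that, simultaneously for all $\phi$,
\[
\avg_A\phi\le\Bigl(1+\frac1p\Bigr)\avg_Z\phi+\frac{p+1}k\bigl(\kappa(\phi)+\zeta\bigr).
\]
\end{lemma}

\begin{proof}
The expectation of a convex function of a sample sum is no larger without
replacement than with replacement \citep[Theorem~4]{hoeffding}. Since
$1-e^{-1/p}\ge1/(p+1)$,
\[
E\exp\Bigl(-\frac kp\avg_Z\phi\Bigr)
\le\bigl(1-(1-e^{-1/p})\avg_A\phi\bigr)^k
\le\exp\Bigl(-\frac k{p+1}\avg_A\phi\Bigr).
\]
Let $\zeta:=\sum_\phi\exp\{\frac k{p+1}\avg_A\phi-\frac kp\avg_Z\phi-\kappa(\phi)\}$.
Then $E\zeta\le1$, and each exponent is at most $\zeta$ because $x\le e^x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
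If $c_t(Q)=0$, take $Q'=Q$. Otherwise let $\lambda:=c_t(Q)/(64b^2K)$.

\medskip
\emph{Step 1: a time of slow learning.}
Let $u$ minimize $c_u(Q)+\lambda u$ over $\{t,\dots,n\}$. This is a nonrandom
time. Comparison with $t$ gives $u-t\le64b^2K$, so $u+K\le t+s\le n/2$. Comparison
with $u+k$ and \eqref{eq:chain} give
\begin{equation}\label{eq:slow}
I(Q;\cD_{u+k}\mid\cD_u)\le\lambda k,\qquad 0\le k\le n-u.
\end{equation}
Let $\sigma':=(\sigma_a(u+i))_{a\le p,\,i\le K}$ and $\cC:=(\cD_u,\sigma')$. For
$j=1,\dots,h$, put
\[
\tau_j:=2^{-j},\qquad k_j:=4^{-j}K,\qquad R_j:=32b\,4^j,\qquad B_j:=B(u,u+k_j].
\]
By (F1), once $\cD_u$ and the first $k_j$ entries of each row of $\sigma'$ are given,
the other entries are independent of $(Q,Y_{B_j})$. They can be dropped from the
conditioning, and the chain rule and \eqref{eq:slow} yield
\begin{equation}\label{eq:block}
I(Q;Y_{B_j}\mid\cC)\le I(Q;\cD_{u+k_j}\mid\cD_u)\le\lambda k_j.
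\end{equation}

\medskip
\emph{Step 2: the new hint and its cost.}
For each $j$, draw $R_j$ arrays $Y^{j,r}$ from the conditional law of $Y_{B_j}$ given
$(Q,\cC)$, all of them independently. Let $Q'$ be the collection of these arrays. Since
$\cC$ is a function of $\cD_{u+K}$, $Q'$ is a hint at time $u+K$. The chain rule, the
data-processing inequality, the conditional independence of the arrays given
$(Q,\cC)$, and \eqref{eq:block} give, in this order,
\begin{align*}
c_{u+K}(Q')&\le I(Q';\Omega\mid\cC)\le I(Q';Q\mid\cC)
\le\sum_{j=1}^hR_j\,I(Y_{B_j};Q\mid\cC)\\
&\le32bhK\lambda\le\tfrac12c_t(Q).
\end{align*}
This proves the bound on the cost.

\medskip
\emph{Step 3: approximating the posterior mean.}
Write $A=\prod_aA_a:=B(u,n]$, $f:=E[M\mid Q,\cD_u]$, and $v:=v_u(Q)\le v_t(Q)$. By
(F1), $v=E\avg_A(M-f)^2$.

Let $G^a(M)$ be the array obtained by replacing each line of $M$ in direction $a$ with
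its minimizer in \eqref{eq:rho}, with ties broken by a fixed rule. Let
$\epsilon_a^2:=E\avg_{[n]^p}(M-G^a(M))^2$, and let $\bar\kappa_a$ be the expected
length of these minimizers, averaged over the lines in direction $a$. Then
\begin{equation}\label{eq:split}
\bar\rho=\frac1p\sum_{a=1}^p\Bigl(\epsilon_a^2+\frac{\bar\kappa_a}n\Bigr).
\end{equation}
For an integer $J$ chosen below, draw $M^{(1)},\dots,M^{(J)}$ independently from the
law of $M$ given $(Q,\cD_u)$, and set $g^a:=J^{-1}\sum_rG^a(M^{(r)})$. The average of
the $M^{(r)}$ differs from $f$ by $v/J$ in expected mean square over $A$. Each
$(M^{(r)},\cD_u)$ has the law of $(M,\cD_u)$, and $A$ is a uniformly random box
independent of $M$. Therefore
\begin{equation}\label{eq:maurey}
E\avg_A(f-g^a)^2\le2v/J+2\epsilon_a^2.
\end{equation}
For the same reason, the total length of the $J$ code words that form a line of
$g^a$, averaged over the lines in direction $a$ that meet $A$, has expectation
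$J\bar\kappa_a$.

Let $T:=(f,M^{(1)},\dots,M^{(J)})$. Draw $\tilde T$ from the conditional law of $T$
given $(Q',\cC)$, and define $\tilde f$ and $\tilde g^a$ from $\tilde T$. Then
\begin{equation}\label{eq:copy}
(\tilde T,Q',\cC)\overset d=(T,Q',\cC).
\end{equation}
By (F1), $T$ is independent of $\sigma'$ given $\cD_u$. By \eqref{eq:copy}, so is
$\tilde T$. The pair $(T,\tilde T)$ need not be, and this is not used. Put
$\Delta:=f-\tilde f$.

\medskip
\emph{Step 4: reduction to $\Delta$.}
Given $(Q,\cD_u)$, the array $M$ is independent of $(Q',\sigma',W)$. Given $\cC$, the
index $W$ is uniform on $A':=B(u+K,n]$ and independent of $(T,\tilde T,Q')$. Predicting
$M_W$ by the $W$th entry of $E[f\mid Q',\cC]$ therefore gives
\begin{equation}\label{eq:pyth}
v_{u+K}(Q')\le v+\tfrac12E\avg_{A'}\Delta^2\le v+E\avg_A\Delta^2.
\end{equation}
The last step uses $A'\subseteq A$ and $|A'|/|A|\ge(1-2K/n)^p\ge1/2$, from
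\eqref{eq:par}.

\medskip
\emph{Step 5: $\Delta$ is small on the blocks.}
Fix $j$ and condition on $(Q,\cC)$. For $\bi\in B_j$, the variables $Y_\bi^{j,r}$ are
i.i.d. By (F1) and (F2), they have mean $f_\bi$ and variance at most $2$. Split them into
$b$ batches of size $32\cdot4^j$. By Chebyshev's inequality, each batch mean is farther
than $\tau_j/2$ from $f_\bi$ with probability at most $1/4$. By Hoeffding's inequality,
the median of the batch means is that far with probability at most $e^{-b/8}\le1/n$. The
medians are functions of $(Q',\cC)$, so by \eqref{eq:copy} the expected fraction of $B_j$ on
which they are that far from $\tilde f$ is also at most $1/n$. Hence
\begin{equation}\label{eq:start}
E\avg_{B_j}\one\{|\Delta|>\tau_j\}\le2/n.
\end{equation}

\medskip
\emph{Step 6: extension, one direction at a time.}
For $a=0,\dots,p$, let $B_j^a$ be the box whose first $a$ factors are those of $A$ and
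whose other factors are those of $B_j$. Thus $B_j^0=B_j$ and $B_j^p=A$. Define
\[
\pi_j^a:=E\avg_{B_j^a}\one\Bigl\{|\Delta|>\tau_j\Bigl(1+\frac ap\Bigr)\Bigr\},
\qquad
q_j^a:=E\avg_A\one\Bigl\{|f-g^a|>\frac{\tau_j}{4p}\Bigr\}\quad(a\ge1).
\]
Since each of $T$ and $\tilde T$ is independent of $\sigma'$ given $\cD_u$, the value of
$q_j^a$ is unchanged if $A$ is replaced by $B_j^a$ or $B_j^{a-1}$, or $(f,g^a)$ by
$(\tilde f,\tilde g^a)$, or both.

Fix $a\ge1$ and let
\begin{gather*}
\phi:=\one\Bigl\{|g^a-\tilde g^a|>\tau_j\Bigl(1+\frac{a-1/2}p\Bigr)\Bigr\},\\
\chi:=\one\Bigl\{|f-g^a|>\frac{\tau_j}{4p}\Bigr\}
+\one\Bigl\{|\tilde f-\tilde g^a|>\frac{\tau_j}{4p}\Bigr\}.
\end{gather*}
By the triangle inequality, entrywise,
\begin{equation}\label{eq:sandwich}
\one\Bigl\{|\Delta|>\tau_j\Bigl(1+\frac ap\Bigr)\Bigr\}\le\phi+\chi,
\qquad
\phi\le\one\Bigl\{|\Delta|>\tau_j\Bigl(1+\frac{a-1}p\Bigr)\Bigr\}+\chi.
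\end{equation}
Condition on $\cD_u$ and on the rows of $\sigma'$ other than the $a$th. The boxes $B_j^a$
and $B_j^{a-1}$ are met by the same lines in direction $a$, and these lines are now fixed.
On each of them, $B_j^a$ selects $A_a$ and $B_j^{a-1}$ selects a uniformly random
$k_j$-subset of $A_a$. The restriction of $\phi$ to such a line $\ell$ is determined by $2J$
code words. Weight each $2J$-tuple of code words by its total length under $\kappa_\ell$.
These weights satisfy the condition of Lemma~\ref{lem:sample}. The lemma holds for all
tuples at once, so it applies to the random tuple given by $(T,\tilde T)$.

Now average over the lines and take expectations. By Step~3 and the conditional
independence used for $q_j^a$, the expected average length is $2J\bar\kappa_a$. Thus
\[
E\avg_{B_j^a}\phi\le\Bigl(1+\frac1p\Bigr)E\avg_{B_j^{a-1}}\phi
+\frac{(p+1)(2J\bar\kappa_a+1)}{k_j}.
\]
With \eqref{eq:sandwich}, this gives
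$\pi_j^a\le(1+1/p)\pi_j^{a-1}+5q_j^a+2p(2J\bar\kappa_a+1)/k_j$. Iterating over $a$ and
using \eqref{eq:start},
\begin{equation}\label{eq:tail}
E\avg_A\one\{|\Delta|>2\tau_j\}=\pi_j^p
\le e\Bigl[\frac2n+\sum_{a=1}^p\Bigl(5q_j^a+\frac{2p(2J\bar\kappa_a+1)}{k_j}\Bigr)\Bigr].
\end{equation}

\medskip
\emph{Step 7: summing over precisions.}
Because $|\Delta|\le2$,
\[
\Delta^2\le\frac4K+16\sum_{j=1}^h\tau_j^2\one\{|\Delta|>2\tau_j\}.
\]
Also $\tau_j^2/k_j=1/K$ for every $j$, and
$\sum_j\tau_j^2\one\{|x|>\tau_j/(4p)\}\le22p^2x^2$ for every real $x$. Hence
\eqref{eq:maurey} and \eqref{eq:tail} give, for an absolute constant $C_1$,
\[
E\avg_A\Delta^2\le C_1\Bigl[\frac{p^3v}J+p^2\sum_{a=1}^p\epsilon_a^2
+\frac{ph}K\sum_{a=1}^p(J\bar\kappa_a+1)\Bigr].
\]
Take $J:=\lceil C_1p^3L\rceil$. The first term is then at most $v/L$. By \eqref{eq:par},
$p^2hJ/K\le Cp^7\ln^5n/n$, so by \eqref{eq:split} the other terms are at most
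$Cp^7\ln^5n\,(\bar\rho+1/n)$. Substituting in \eqref{eq:pyth} and using $u+K\le t+s$
completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Let $n:=\lfloor N/p\rfloor+1$, so that $N/p\le n\le N$. Let
$\mathbf X=(X_{a,i})_{a\le p,\,i\le n}$ be i.i.d.\ with law $\mu$, and put
$M_\bi:=m(X_{1,i_1},\dots,X_{p,i_p})$.

\begin{lemma}\label{lem:transfer}
Suppose each line is assigned a code that is a known measurable function of $\mathbf X$.
Then there is an estimator such that, under Assumption~\ref{as:mom},
\[
E\|\hat m-m\|_{\mu^p}^2\le Cp^8\ln^6N\,\bigl(E\rho(M)+p/N\bigr).
\]
\end{lemma}

\begin{proof}
There are countably many systems of codes. Fix an estimator from
Theorem~\ref{thm:array} for each. Form $p$ disjoint groups of $n-1$ sampled agents. Given
$w\in\cX^p$ and $\bi\in[n]^p$, insert an agent with covariate $w_a$ at position $i_a$ of
group $a$, for each $a$. This defines $\mathbf X$ and hence the codes. The leave-out
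estimate $\hat M_\bi$ uses only outcomes of sampled agents; call it $\hat m_\bi(w)$. Let
$\hat m$ be the average of the $\hat m_\bi$ over $\bi$.

If $w$ is drawn from $\mu^p$, then $(\hat m_\bi(w),m(w))$ has the same law as
$(\hat M_\bi,M_\bi)$ in model \eqref{eq:model} with $pn$ agents. In that model, given
$\mathbf X$, the array is dissociated, has mean $M$, and has second moments at most one.
Jensen's inequality and Theorem~\ref{thm:array} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For a line $\ell$ in direction $a$, let $\kappa_\ell(\gamma)$ be the least value of
$\lceil\kappa(\varphi)\rceil$ over the $\varphi\in\mathcal K$ for which
$(\varphi(X_{a,i}))_{i\le n}$ rounds to $\gamma$, or $\infty$ if there is none. This is a
code. Condition on the covariates $z$ of the $p-1$ agents who are fixed along $\ell$. For
every $\varphi$, the minimum in \eqref{eq:rho} has conditional expectation at most
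\[
2\|m^a_z-\varphi\|_\mu^2+2/n^2+(\kappa(\varphi)+1)/n.
\]
Hence $E\rho(M)\le2p\rho_N(m)+3p/N$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

I use Fano's inequality in the following form \citep{yb}. Suppose $D\ge2$ hypotheses have
targets more than $\eta$ apart, and the mutual information between a uniformly chosen
hypothesis and the data is at most $I_0$. Then every estimator has worst-case squared risk
at least
\begin{equation}\label{eq:fano}
\frac{\eta^2}4\Bigl(1-\frac{I_0+\ln2}{\ln D}\Bigr).
\end{equation}
If each hypothesis is within Kullback-Leibler divergence $\Delta_0$ of one of $D_0$ fixed
laws, one may take $I_0=\ln D_0+\Delta_0$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Lower bound.} Fix $a$ and $z$. Let the covariates for the roles other than $a$ equal
$z$ for every agent, and let $Y_\bi=F^a_z(X_{i_a}^a)+\xi_{i_a}$, where $\xi_i$ is a
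centered Gaussian function of $U_i$ with variance $1/2$. Assumption~\ref{as:mom} holds. The
data and the loss are those of i.i.d.\ regression over $\cF_z^a$, so
$R_N(\cF)\ge r_N(\cF^a_z)$.

\emph{Upper bound.} Fix $\epsilon$ with $\cH(\epsilon)<\infty$. For a line $\ell$, restrict
the members of the countable subclass to the covariates along $\ell$ and round them. The
resulting set $\Gamma_\ell\subseteq\Gamma$ is a measurable function of $\mathbf X$. In the
norm $n^{-1/2}|\cdot|_2$, the vector $M_\ell$ is within $1/n$ of $\Gamma_\ell$. In the same
norm, $\Gamma_\ell$ is covered by at most $e^{\cH(\epsilon)}$ balls of radius $2\epsilon+2/n$
centered in $\Gamma_\ell$, by the definition of $\cH$ applied to the empirical measure.
Select such a cover by a fixed rule, and give its centers length
$\lceil\cH(\epsilon)\rceil$. Then
\[
\rho(M)\le(2\epsilon+3/n)^2+(\cH(\epsilon)+1)/n.
\]
The estimator of Lemma~\ref{lem:transfer} depends on $w_a$ only through its $a$th component,
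so it is an estimator of $F$. Optimizing over $\epsilon$ gives the bound.

\emph{Comparison of $\varrho_N$ and $r_N^*$.} Put $\epsilon^2:=8(r_N^*+1/N)$. Fix $a$, $z$, a
finitely supported $\lambda$, and a point $x_0\in\cX_a$. Partition $\cF_z^a$ into at most
$\sqrt N+1$ cells, within each of which the values at $x_0$ differ by at most $N^{-1/2}$.

Let $\eta\ge\epsilon$, and suppose $D\ge2$ functions in one cell have pairwise
$L^2(\lambda)$ distances in $(\eta,4\eta]$. Take the covariate law
$q\lambda+(1-q)\delta_{x_0}$ with $q:=\epsilon^2/\eta^2$. Under this law, the squared
distances lie in $(\epsilon^2,16\epsilon^2+1/N]$, so the divergences between the samples are
at most $16N\epsilon^2+1$. By \eqref{eq:fano},
\[
\frac{\epsilon^2}8>r_N^*\ge\frac{\epsilon^2}4\Bigl(1-\frac{16N\epsilon^2+2}{\ln D}\Bigr).
\]
Since $N\epsilon^2\ge8$, it follows that $\ln D\le33N\epsilon^2$. Taking a maximal
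$\eta$-separated set shows that any subset of a cell with diameter at most $4\eta$ is covered
by $e^{33N\epsilon^2}$ balls of radius $\eta$ centered in it. It therefore splits into that
many sets of diameter at most $2\eta$.

Each cell has diameter at most one. Apply this splitting with
$\eta=2^l\epsilon,\dots,2\epsilon,\epsilon$, where $l:=\lceil\log_2N\rceil$. The result is
$\cH(\epsilon)\le CN\epsilon^2\ln N$, and so $\varrho_N\le C\epsilon^2\ln N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\epsilon:=N^{-1/(2+\nu)}$. The upper bound follows from Theorem~\ref{thm:oracle} and
\eqref{eq:net}.

For the lower bound, take $\varphi\in\cG$ and put $\theta:=(1+\varphi)/3$, which belongs to
$\cG$ by convexity. Call agent $i$ active if $U_i\le\theta(X_i)$. Link two active agents with
probability $1/2$. If $S$ has no isolated vertex, give inactive agents no links. Otherwise,
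link them to everyone. In either case, a tuple that contains an inactive agent cannot induce
$S$. Hence
\[
m(w)=P(S,w)=c_S\prod_{a=1}^p\theta(w_a),
\]
where $c_S\in(0,1]$ is the probability that a uniformly random graph on $p$ vertices is
isomorphic to $S$. Each section is $\theta$ times a number in $[0,1]$, so $m\in\cG^{[p]}$.

Let $\varphi'$ give rise to $\theta'$ and $m'$, and write $\alpha:=\int\theta\,d\mu$ and
$\alpha':=\int\theta'\,d\mu$. Both lie in $[1/3,2/3]$. Integrating out $p-1$ arguments, or all
$p$, shows that
\[
\max\bigl\{\|\alpha^{p-1}\theta-\alpha'^{\,p-1}\theta'\|_\mu,\ |\alpha^p-\alpha'^{\,p}|\bigr\}
\le\|m-m'\|_{\mu^p}/c_S.
\]
As $|\alpha^{p-1}-\alpha'^{\,p-1}|\le3|\alpha^p-\alpha'^{\,p}|$, the triangle inequality gives
\begin{equation}\label{eq:sep}
\|\varphi-\varphi'\|_\mu=3\|\theta-\theta'\|_\mu\le4\cdot3^p\,\|m-m'\|_{\mu^p}/c_S.
\end{equation}

The network is generated from the covariates and the $N$ activity indicators by a
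randomization that does not involve $\varphi$. The divergence between the laws of the data
under $\varphi$ and $\varphi'$ is therefore at most
\[
N\int\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\,d\mu\le\frac N2\|\varphi-\varphi'\|_\mu^2.
\]
An $\epsilon$-net of $\cG$ shows that \eqref{eq:fano} holds, for any finite set of hypotheses,
with $I_0=\ln\cN(\epsilon,\cG,\mu)+N\epsilon^2/2\le C'\epsilon^{-\nu}$. For a small enough
constant $c'>0$ and large $N$, a maximal $c'\epsilon$-separated subset of $\cG$ has size $D$
with
\[
\ln D\ge\ln\cN(c'\epsilon,\cG,\mu)\ge2(C'\epsilon^{-\nu}+\ln2).
\]
By \eqref{eq:fano} and \eqref{eq:sep}, the minimax risk is at least $c\epsilon^2$.
\end{proof}

\end{document}
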